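# Shortest Chamfer Paths in the Generalized BCC Lattice: The Case of Larger Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $m$-dimensional body-centered cubic (BCC) grid consists of the integer points whose coordinates have equal parity. Kovács, Nagy, Stomfai, Turgay and Vizvári determined its chamfer distance for two types of steps. We allow every step of maximum norm at most $R$, with positive weights that are invariant under permutations and sign changes of the coordinates. For $R=3$ there are $2m+1$ types of steps. If their weights are concave, we give an explicit formula that can be evaluated with $O(m^2)$ operations. It covers all weights of the two-type problem, as well as the Euclidean weights. For $R\le3$ and arbitrary weights, a shortest path is found in pseudo-polynomial time. Both results meet complexity barriers when the dimension is part of the input: with arbitrary weights, the problem is NP-hard for $R=2$ and strongly NP-hard for $R\ge4$. For concave weights and any $R$, we reduce the problem to grouping the level sets of the target point.

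**Keywords:** digital geometry; BCC lattice; chamfer distances; shortest paths; majorization; dynamic programming; computational complexity

## 1. Introduction

Distances on a grid are often measured along paths. For a chamfer distance, every permitted step has a positive weight, and the distance of two points is the least total weight of a path between them [1]. Larger neighborhoods allow better approximations of the Euclidean distance, but their shortest paths are harder to describe.

Path-based distances on the higher-dimensional BCC grids were studied by Strand and Nagy [2]. Kovács, Nagy, Stomfai, Turgay and Vizvári [3] considered the steps $\pm2e_i$ of weight $u$ and the steps $(\pm1,\dots,\pm1)$ of weight $w$. Using the simplex method and a Gomory cut, they obtained the distance for every dimension and all $u,w>0$ (Theorems 3–5 and Corollary 1 of [3]).

For larger neighborhoods, the closest result known to us is the formula of Fouard, Strand and Borgefors [4]. It holds on any lattice, provided that the steps divide the space into sectors spanned by lattice bases and that the associated normalized polytope is convex. The distance is then linear on each sector, so $d(2p)=2d(p)$. This identity fails already for Euclidean weights on the three-dimensional BCC grid (Example 1).

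We extend the theorem of [3] to all steps of maximum norm at most $R$, with no assumption on sectors. Weights are always invariant under permutations and sign changes of the coordinates. We distinguish arbitrary weights from *concave* ones, defined in Section 2. Table 1 summarizes the results.

**Table 1.** Computing the distance when the dimension is part of the input.

| Radius | Concave weights | Arbitrary weights |
|---|---|---|
| $2,3$ | explicit formula, $O(m^2)$ operations | pseudo-polynomial, and NP-hard |
| $4$ | pseudo-polynomial | strongly NP-hard |
| $5$ | randomized pseudo-polynomial (integer weights) | strongly NP-hard |
| fixed $R\ge6$ | strongly NP-hard | strongly NP-hard |

Our method represents a path by $(0,1)$-matrices and applies the Gale–Ryser theorem. Checking the conditions of that theorem by dynamic programming is an idea taken from Deza, Levin, Meesum and Onn [5] and from Koutecký and Onn [6]. The new difficulty here is that two matrices are coupled by subset-sum conditions, so their column sums cannot be assumed to be sorted.

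Sections 2 and 3 contain the definitions and the tools. Concave weights are treated in Section 4. For arbitrary weights, Section 5 filters the candidate solutions and Section 6 finds the best one. The hardness results are proved in Section 7, and Section 8 concludes the paper.

## 2. The BCC Grid and Its Larger Neighborhoods

Let $m\ge2$ and
$$\mathbb B^m=\{x\in\mathbb Z^m: x_1\equiv\dots\equiv x_m \pmod 2\}.$$
A vector of $\mathbb B^m$ is *even* or *odd* according to its coordinates. Two vectors have the same *type* if they differ by a permutation and sign changes of the coordinates.

A *mask of radius* $R\ge2$ assigns a weight in $(0,\infty]$ to each *step*, that is, to each nonzero $v\in\mathbb B^m$ with $\|v\|_\infty\le R$. The weight depends only on the type, and weight $\infty$ forbids the step. A *path to* $p$ is a finite sequence of permitted steps with sum $p$. The least weight of such a path is $d(p)$, and $d(p)=\infty$ if there is none. By symmetry we assume throughout that
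$$p_1\ge p_2\ge\dots\ge p_m\ge0.$$

Write $x_+=\max\{x,0\}$ and $\mathbf 1=(1,\dots,1)$. Let $E_k=(2,\dots,2,0,\dots,0)$ have $k$ entries equal to $2$, for $0\le k\le m$.

Let $v$ be a step of parity $\varepsilon\in\{0,1\}$, and put $r_\varepsilon=\lfloor(R-\varepsilon)/2\rfloor$. The *layers* of $v$ are the possibly empty sets
$$\{i:|v_i|\ge\varepsilon+2l\},\qquad l=1,\dots,r_\varepsilon .$$
Thus $|v_i|$ is $\varepsilon$ plus twice the number of layers containing $i$. If the layers have sizes $k_1,\dots,k_{r_\varepsilon}$, then $v$ has the type of
$$\varepsilon\mathbf 1+E_{k_1}+\dots+E_{k_{r_\varepsilon}}. \tag{1}$$
A mask is therefore given by two symmetric functions of the layer sizes: $u(k_1,\dots,k_{r_0})$ for even steps and $w(k_1,\dots,k_{r_1})$ for odd steps. We put $u(0,\dots,0)=0$.

The mask is *concave* if $u$ and $w$ are restrictions of finite concave functions on $[0,m]^{r_0}$ and $[0,m]^{r_1}$ that are nondecreasing in each variable.

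For example, the weights $\|v\|_s$ form a concave mask for every $R$ and every $1\le s<\infty$. Indeed, $\|v\|_s^s=\varepsilon m+\sum_l c_lk_l$, where $k_1\ge k_2\ge\cdots$ and the numbers $c_l=(\varepsilon+2l)^s-(\varepsilon+2l-2)^s$ are positive and nondecreasing. By the rearrangement inequality, this is the minimum of the affine functions obtained by permuting the $c_l$. Hence it is concave and nondecreasing, and so is its $s$-th root.

For $R=3$ there are $3^m+4^m-1$ steps of $2m+1$ types. The type of $E_k$ has weight $u_k$ $(1\le k\le m)$, and the type of $\mathbf 1+E_k$ has weight $w_k$ $(0\le k\le m)$. Concavity means that the sequences $0=u_0,u_1,\dots,u_m$ and $w_0,\dots,w_m$ have nonnegative, nonincreasing differences. No relation between the two sequences is required.

A mask of radius 2 extends to radius 3 by setting $w_k=w_0+u_k$. This preserves the distance, and it preserves concavity.

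## 3. Tools from Majorization and Matching Theory

For vectors of equal length, write $x\preceq y$ if they have the same sum and, for every $j$, the sum of the $j$ largest entries of $x$ is at most that of $y$. The *conjugate* $x'$ of a nonnegative integer vector has entries $x'_j=|\{i:x_i\ge j\}|$. We use three known results.

**Gale–Ryser theorem** [7,8]. Let $k\in\{0,\dots,m\}^n$ and $\alpha\in\{0,\dots,n\}^m$. An $n\times m$ $(0,1)$-matrix with row sums $k$ and column sums $\alpha$ exists if and only if $k\preceq(\alpha'_1,\dots,\alpha'_n)$, or equivalently $\alpha\preceq(k'_1,\dots,k'_m)$. It can be constructed in polynomial time.

**Rado's theorem** (see [9]). If $x\preceq y$, then $x$ is a convex combination of permutations of $y$.

**Matchings.** A perfect matching of minimum weight can be found in polynomial time [10]. For nonnegative integer weights written in unary, the existence of a perfect matching of a prescribed weight can be decided in randomized polynomial time [11,12]. Parallel edges are allowed.

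## 4. The Optimal Solutions for Concave Weights

### 4.1. Masks of Any Radius

An integer $t\ge0$ is *admissible* if $t\equiv p_1\pmod2$. The number of odd steps of any path to $p$ is admissible. For real $t\ge0$ put
$$q_i(t)=\frac{(p_i-t)_+}{2},\qquad q_{m+1}(t)=0,\qquad n_k(t)=q_k(t)-q_{k+1}(t)\quad(1\le i,k\le m).$$
Then $2q(t)=\sum_k n_k(t)E_k$. For admissible $t$, all these numbers are nonnegative integers.

For admissible $t$, take $n_k(t)$ copies of each $k\in\{1,\dots,m\}$ and any number of zeros. A *$t$-grouping* distributes these numbers into exactly $t$ *odd tuples* of length $r_1$ and any number of *even tuples* of length $r_0$. Its cost is the sum of $w$ over the odd tuples and of $u$ over the even tuples.

**Theorem 1.** *For a concave mask of any radius, $d(p)$ is the least cost of a $t$-grouping, taken over all admissible $t\le p_1$.*

**Proof.** Given a $t$-grouping, form the vector (1) for each tuple and discard zero vectors. The sum is $t\mathbf 1+2q(t)$, whose $i$-th coordinate is $\max\{p_i,t\}$. If $p_i<t$, then $q_i(t)=0$, so all $t$ odd steps have entry $1$ in coordinate $i$. Change $(t-p_i)/2$ of these entries to $-1$. The result is a path to $p$ whose weight is the cost of the grouping.

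Conversely, consider a path to $p$ with $t$ odd steps. Form the $n\times m$ matrix whose rows are the indicator vectors of all layers of all steps, including the empty layers. Let $k$ be its vector of row sums. The weight of the path is $\Phi(k)$, where $\Phi$ is a sum of copies of $u$ and $w$ on disjoint groups of variables. Thus $\Phi$ is concave and nondecreasing on $[0,m]^n$.

If column $i$ has sum $\sigma_i$, then
$$t+2\sigma_i=\sum_{\text{steps }v}|v_i|\ge p_i,$$
so $\sigma_i\ge q_i(t)$. Change ones to zeros until the column sums are $q(t)$, and let $\tilde k\le k$ be the new row sums. By the theorems of Gale–Ryser and Rado, $\tilde k$ is a convex combination of permutations of $q(t)'$. By concavity, one of these permutations, say $\hat k$, satisfies
$$\Phi(\hat k)\le\Phi(\tilde k)\le\Phi(k).$$
The vector $q(t)'$ has exactly $n_j(t)$ entries equal to $j$, for each $j\ge1$. Hence $\hat k$ defines a $t$-grouping of cost $\Phi(\hat k)$.

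Finally, for $t\ge p_1$ every $t$-grouping costs $t\,w(0,\dots,0)$. Values $t>p_1$ are therefore not needed. $\square$

### 4.2. The Explicit Formula for Radius Three

Let $R=3$. Merging the steps $\mathbf 1$ and $E_k$ into one step saves
$$g_k=w_0+u_k-w_k .$$
List $1,\dots,m$ as $k_1,\dots,k_m$ so that $g_{k_1}\ge\dots\ge g_{k_m}$. Put
$$\gamma_j=(g_{k_j})_+,\qquad\gamma_{m+1}=0,\qquad N_j(t)=n_{k_1}(t)+\dots+n_{k_j}(t),\qquad N_0(t)=0,$$
and define
$$H(t)=w_0t+\sum_{k=1}^m u_kn_k(t)-\sum_{j=1}^m(\gamma_j-\gamma_{j+1})\min\{t,N_j(t)\}. \tag{2}$$

With $p_{m+1}=0$ we have $n_k(t)=\frac12(p_k-\max\{t,p_{k+1}\})_+$. So $N_j$ is continuous, nonnegative and nonincreasing, and $N_j(p_1)=0$. The equation $t=N_j(t)$ therefore has a unique solution $\tau_j\in[0,p_1]$.

Let $T$ be the set of admissible integers at distance less than $2$ from one of the numbers
$$0,\quad p_1,\dots,p_m,\quad\tau_1,\dots,\tau_m. \tag{3}$$
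Each $\tau_j$ contributes at most two elements and each of the other numbers one, so $|T|\le3m+1$.

**Theorem 2.** *For every concave mask of radius 3,*
$$d(p)=\min_{t\in T}H(t).$$
*This value, and the number of steps of each type in a shortest path, can be computed with $O(m^2)$ arithmetic operations, comparisons and roundings.*

**Proof.** Fix an admissible $t$. All tuples have length one. A $t$-grouping is thus described by the numbers $y_k$ of copies of $k$ placed in odd tuples, subject to $0\le y_k\le n_k(t)$ and $\sum_ky_k\le t$. Its cost is
$$w_0t+\sum_ku_kn_k(t)-\sum_kg_ky_k .$$
It is optimal to take the largest positive savings first:
$$y_{k_j}=\begin{cases}\min\{t,N_j(t)\}-\min\{t,N_{j-1}(t)\}&\text{if }g_{k_j}>0,\\0&\text{otherwise.}\end{cases}$$
Summation by parts shows that the resulting cost is $H(t)$. By Theorem 1, $d(p)$ is the minimum of $H$ over the admissible $t\in[0,p_1]$.

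The function $H$ is affine between any two consecutive numbers of (3), taken in increasing order. Among the admissible integers of such a closed interval, the first or the last one minimizes $H$. Both belong to $T$, which proves the formula.

For a minimizing $t$, a shortest path has $y_k$ steps of type $\mathbf 1+E_k$, $n_k(t)-y_k$ steps of type $E_k$, and $t-\sum_ky_k$ steps of type $\mathbf 1$. The signs are chosen as in the proof of Theorem 1.

All values $N_j(0)$ and $N_j(p_i)$ are computed in $O(m^2)$ operations, and linear interpolation gives the $\tau_j$. Each evaluation of $H$ takes $O(m)$ operations. $\square$

**Remark 1.** The distance of [3] is the case $u_k=ku$, $w_k=w+ku$, since each added step has the weight of a path of original steps. This mask is concave for all $u,w>0$, every $g_k$ is zero, and
$$H(t)=wt+\frac u2\sum_i(p_i-t)_+ .$$
If $(m-k)u/2\le w\le(m-k+1)u/2$ with $1\le k\le m$, the minimum is at $t=p_{m-k+1}$. This is formula (34) of [3]. If $w\ge mu/2$, the minimum is at the admissible $t\in\{0,1\}$, which gives formulas (40) and (38) of [3].

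**Example 1.** The Euclidean weights are $u_k=2\sqrt k$ and $w_k=\sqrt{m+8k}$. Let $m=3$ and $p=(8,4,0)$. Then $T=\{0,2,4,8\}$, and the minimum is $H(2)=2\sqrt{11}+\sqrt8\approx9.46$. A shortest path is
$$(3,1,1)+(3,1,-1)+(2,2,0).$$
The formula also gives $d(4,2,0)=2+\sqrt8\approx4.83$. Hence $d(8,4,0)<2d(4,2,0)$, and no formula that is linear on sectors describes this distance.

### 4.3. Radii Four and Five

**Corollary 1.** *For concave masks of radius 4 with integer weights, $d(p)$ can be computed in time polynomial in $m$, $p_1$ and the binary length of the weights. For concave masks of radius 5 with integer weights, it can be computed in randomized time polynomial in $m$, $p_1$ and the largest weight.*

**Proof.** We try every admissible $t\le p_1$. There are $q_1(t)$ nonzero numbers to group. After adding or deleting even tuples of zeros, a $t$-grouping has exactly $q_1(t)$ even tuples.

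For $R=4$, take one vertex for each nonzero number, $q_1(t)+t$ vertices for zeros, and $t$ additional vertices. Join any two number vertices $k,l$ by an edge of weight $u(k,l)$. Join each additional vertex to each number vertex $k$ by an edge of weight $w(k)$. The perfect matchings represent exactly the $t$-groupings, with their costs.

For $R=5$, take the nonzero numbers and $q_1(t)+2t$ zeros. Join each pair $k,l$ by a blue edge of weight $u(k,l)$ and a red edge of weight $w(k,l)$. The $t$-groupings are now the perfect matchings with exactly $t$ red edges. Let $W$ be one more than the total edge weight, and add $W$ to each red edge. For $0\le c<W$, a $t$-grouping of cost $c$ exists if and only if some perfect matching has weight $tW+c$. The results of Section 3 apply in both cases. $\square$

## 5. The Model for Arbitrary Weights and the Filtering of Its Solutions

In this section and the next, $R=3$ and the weights are arbitrary elements of $(0,\infty]$. Theorem 1 no longer applies, because a shortest path may need cancellations among entries of absolute value 2 or 3. We first bound the number of steps independently of the weights.

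**Lemma 1.** *A shortest path to $p$ has at most $K=\|p\|_1+72m^3$ steps.*

**Proof.** Take a shortest path with $L\ge1$ steps. Let $v$ be one of its steps of least weight $\omega$, and let $a\in\{1,2,3\}$ be the absolute value of a nonzero entry of $v$. Each vector $\pm2ae_i$ is the sum of two steps of the type of $v$: both have entry $\pm a$ in coordinate $i$, and they are opposite elsewhere.

The order of the group $(\mathbb Z/2a\mathbb Z)^m$ has at most $2m$ prime factors, counted with multiplicity. Hence any generating set of a subgroup contains a generating subset of size at most $2m$. Using coefficients in $[-a,a]$, any sum of steps of one type is therefore congruent modulo $2a$ to a sum of at most $6m$ steps of that type.

Make this replacement for every type that occurs more than $6m$ times. At most $6m(2m+1)$ steps remain, and no type occurs more often than before. Their sum differs from $p$ by a vector of $2a\mathbb Z^m$ whose $\ell_1$-norm is at most $\|p\|_1+3m\cdot6m(2m+1)$. Correct this difference by pairs of steps of the type of $v$. We obtain a path to $p$ with
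$$L'\le\|p\|_1+6m(2m+1)(3m+1)\le K$$
steps.

The weight of either path is $\omega$ times its number of steps, plus the total excess of its step weights over $\omega$. The excess has not increased. Since the first path is shortest, $L\le L'$. $\square$

Fix an admissible $t\le K$. We describe a path with $t$ odd steps and at most $K$ even steps by two $(0,1)$-matrices:

- the $K\times m$ matrix $X$ marks the entries $\pm2$ of the even steps and is padded with zero rows;
- the $t\times m$ matrix $Y$ marks the entries $\pm3$ of the odd steps.

A row of sum $k$ costs $u_k$ in $X$ and $w_k$ in $Y$. The column sums of $X$ and $Y$ are denoted by $\alpha_i$ and $\beta_i$.

Let $z\ge0$ with $z\equiv t\pmod 2$, and let $\alpha\ge0$ and $0\le\beta\le t$ be integers. We say that $(\alpha,\beta)$ *fits* $z$ if $z$ is a signed sum of $t-\beta$ ones, $\alpha$ twos and $\beta$ threes. Signs in different coordinates can be chosen independently. Hence $(X,Y)$ describes a path to $p$ if and only if $(\alpha_i,\beta_i)$ fits $p_i$ for every $i$. Such a pair of matrices is called *feasible*.

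The ones, twos and threes have total $M=t+2\alpha+2\beta$. Define the *surplus*
$$\delta=\frac{M-z}{2}=\alpha+\beta-\frac{z-t}2\le\frac M2 .$$
Then $(\alpha,\beta)$ fits $z$ exactly when $\delta$ is a subset sum of these numbers.

**Lemma 2.**

*(a) Suppose that $\delta\ge0$, and that either $t-\beta\ge2$, or $t-\beta\ge1$ and $\alpha\ge1$. Then $(\alpha,\beta)$ fits $z$.*

*(b) If $(\alpha,\beta)$ fits $z$, $\alpha\ge4$ and $\delta\ge4$, then $(\alpha-2,\beta)$ fits $z$.*

**Proof.** (a) In increasing order, each number is at most one more than the sum of its predecessors. So every integer in $[0,M]$ is a subset sum.

(b) The new total is $M'=M-4$, and the new surplus $\delta'=\delta-2$ satisfies $2\le\delta'\le M'/2$. If $\beta<t$, apply (a). If $t=0$, all the numbers are twos, so $\delta$ and $\delta'$ are even and $\delta'$ is a subset sum.

In the remaining case $\beta=t\ge1$, the new numbers are twos and threes and include $2,2,3$. For these three numbers, every integer from $2$ to the total minus $2$ is a subset sum. This property persists when a two or a three is added. It applies to $\delta'$, because $M'/2\le M'-2$. $\square$

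The next lemma shows that the column sums can be assumed to be almost sorted.

**Lemma 3.** *For every feasible pair there is a feasible pair with the same row sums such that*
$$\alpha_j\le\alpha_i+4\quad\text{and}\quad\beta_j\le\beta_i+4\qquad\text{whenever }i<j. \tag{4}$$

**Proof.** Among the feasible pairs with the given row sums, choose one minimizing $\sum_i(\alpha_i^2+\beta_i^2)$. If a column sum of a $(0,1)$-matrix exceeds another by more than $s\ge1$, then $s$ ones can be moved within their rows from the first column to the second. This keeps the row sums and decreases the sum of squares. Such moves therefore cannot preserve feasibility.

We claim that there are no indices $i,j$, in either order, with
$$\alpha_j\ge\alpha_i+2\quad\text{and}\quad\beta_i\ge\beta_j+2. \tag{5}$$
Otherwise, move a one from column $j$ to column $i$ in $X$, and a one from column $i$ to column $j$ in $Y$. In coordinate $i$, a three is replaced by a one and a two, so the new pair fits $p_i$. In coordinate $j$, the surplus is unchanged, $\alpha_j-1\ge1$, and $t-(\beta_j+1)\ge1$. So the new pair fits $p_j$ by Lemma 2(a). This contradiction proves the claim.

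Now let $i<j$. Since $p_i\ge p_j$ and $\delta_i\ge0$, the surplus in coordinate $j$ satisfies
$$\delta_j\ge(\alpha_j-\alpha_i)+(\beta_j-\beta_i). \tag{6}$$

*Case 1: $\alpha_j\ge\alpha_i+5$.* The claim gives $\beta_j\ge\beta_i-1$, so $\delta_j\ge4$ by (6). Move two ones of $X$ from column $j$ to column $i$. In coordinate $i$, the two new entries can be given opposite signs. In coordinate $j$, Lemma 2(b) applies. Feasibility is preserved, a contradiction.

*Case 2: $\beta_j\ge\beta_i+5$.* The claim gives $\alpha_j\ge\alpha_i-1$, so again $\delta_j\ge4$. Move two ones of $Y$ from column $j$ to column $i$. Both surpluses stay nonnegative, and both new column sums of $Y$ are at most $t-2$. By Lemma 2(a), feasibility is preserved, a contradiction. $\square$

## 6. The Optimal Solutions for Arbitrary Weights

By (4), the column sums can be sorted while they are read, using only a small amount of memory.

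A *record of height* $n$ is a quadruple $(a,f,s,D)$. Here $0\le a,f\le n$ and $0\le s\le mn$ are integers, and $D:\{0,\dots,n\}\to\{-m,\dots,m\}$ vanishes outside some five consecutive integers.

A *run reading* $\alpha\in\{0,\dots,n\}^m$ is a sequence of records $(a_i,f_i,s_i,D_i)$, $0\le i\le m$. It starts at $(n,n,0,0)$, ends with $s_m=0$ and $D_m=0$, and satisfies
$$a_i\le a_{i-1},\quad f_i\le f_{i-1},\quad s_i=s_{i-1}+f_i-a_i,\quad D_i=D_{i-1}+\chi_{\alpha_i}-\chi_{a_i}. \tag{7}$$
Here $\chi_h$ is the indicator function of $\{h\}$. We put $f_{m+1}=0$.

**Lemma 4.** *For every run of height $n$ reading $\alpha$, there is an $n\times m$ $(0,1)$-matrix with column sums $\alpha$ and exactly $f_k-f_{k+1}$ rows of sum $k$, for $0\le k\le m$. Conversely, every $n\times m$ $(0,1)$-matrix whose column sums satisfy $\alpha_j\le\alpha_i+4$ for $i<j$ corresponds to a run in this way.*

**Proof.** The condition $D_m=0$ says that $(a_1,\dots,a_m)$ is the nonincreasing rearrangement of $\alpha$. The conditions $s_i\ge0$ and $s_m=0$ then say that $\alpha\preceq(f_1,\dots,f_m)$. The latter vector is the conjugate of the prescribed row sums, so the Gale–Ryser theorem gives the matrix.

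For the converse, let $(a_1,\dots,a_m)$ be the nonincreasing rearrangement of $\alpha$, let $(f_1,\dots,f_m)$ be the conjugate of the row sums, and define $s_i,D_i$ by (7). By the Gale–Ryser theorem, only the support of $D_i$ remains to be checked.

Let $\mu=\min\{\alpha_1,\dots,\alpha_i\}$. Then $a_i\ge\mu$, so no value below $\mu$ occurs in the first $i$ positions of either $\alpha$ or $a$. All entries of $\alpha$ above $\mu+4$ lie in its first $i$ positions. There are at most $i$ of them, so they also lie in the first $i$ positions of $a$. Hence $D_i$ vanishes outside $[\mu,\mu+4]$. $\square$

**Theorem 3.** *For every mask of radius at most 3, with arbitrary weights in $(0,\infty]$, one can find a shortest path to $p$, or decide that no path exists, with a number of operations polynomial in $m$ and $\|p\|_1$. The weights are only added and compared.*

**Proof.** For each admissible $t\le K$ we construct an acyclic directed graph. Its vertices are a sink and the triples $(i,\rho,\tilde\rho)$, where $0\le i\le m$, $\rho$ is a record of height $K$, and $\tilde\rho$ is a record of height $t$. The source is the vertex with $i=0$ and the two starting records.

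There is an arc from stage $i-1$ to stage $i$ if, for some pair $(\alpha_i,\beta_i)$ that fits $p_i$, the first records satisfy (7) with $\alpha_i$ and the second records satisfy (7) with $\beta_i$. Its length is
$$u_{i-1}(f_{i-1}-f_i)+w_{i-1}(\tilde f_{i-1}-\tilde f_i),$$
where $0\cdot\infty=0$. A vertex of stage $m$ is joined to the sink if $s=0$ and $D=0$ in both records. This arc has length $u_mf_m+w_m\tilde f_m$.

By Lemma 4, a route of finite length from the source to the sink yields a feasible pair $(X,Y)$ whose cost is that length. Conversely, suppose that $d(p)<\infty$. By Lemmas 1 and 3, for some admissible $t\le K$ there is a feasible pair of cost $d(p)$ satisfying (4). By Lemma 4, it yields a route of length $d(p)$. Hence $d(p)$ is the least length of a route, over all $t$.

There are $O(K^4m^6)$ records of either height, so each graph has polynomial size. Whether a pair fits $p_i$ is tested by trying all numbers of negative twos and threes, which also supplies the signs. The matrices are constructed by the Gale–Ryser theorem. Each arc length is a sum of at most $2K$ weights. $\square$

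The degree of this polynomial is high. Theorem 3 settles the complexity of the problem, and we make no claim of practical speed.

## 7. The Hard Cases

For fixed $R$, consider the following decision problem. The input consists of $m$, a table of positive integer weights for all types, a point $p$, and an integer $\Delta$. The question is whether $d(p)\le\Delta$. We may forbid a type by giving it weight $\Delta+1$.

Two of the reductions use the same construction. Choose integers $0=\pi_0<\pi_1<\dots<\pi_\nu=m$, called *nodes*, and integers $b_1,\dots,b_m\ge0$. Put
$$p=\sum_kb_kE_k,\qquad\ell(k)=\sum_{j=1}^\nu\min\{\pi_j,k\},\qquad\Lambda=\sum_kb_k\ell(k).$$
A *test function* is a function $\varphi$ on $[0,m]$ with $\varphi(0)=0$ that is affine on each interval $[\pi_{j-1},\pi_j]$. The *hat* at a positive node is the test function equal to 1 at that node and to 0 at the others.

**Lemma 5.**

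*(a) Suppose that a path to $p$ has only even steps, with altogether $x_k$ layers of size $k$ $(1\le k\le m)$. Then $\sum_kx_k\ell(k)\ge\Lambda$. If equality holds, then*
$$\sum_kx_k\varphi(k)=\sum_kb_k\varphi(k)\quad\text{for every test function }\varphi. \tag{8}$$

*(b) Let $\pi<\pi'$ be consecutive nodes, and let $a,b\ge0$ be integers. Suppose that the integers $k_1,\dots,k_{a+b}\in[\pi,\pi']$ have sum $a\pi+b\pi'$. Then $aE_\pi+bE_{\pi'}$ is a sum of vectors in $\{0,2\}^m$ of types $E_{k_1},\dots,E_{k_{a+b}}$, each equal to 2 in the first $\pi$ coordinates. Moreover, $\sum_l\ell(k_l)=a\ell(\pi)+b\ell(\pi')$.*

**Proof.** (a) Summing the first $\pi_j$ coordinates of all steps gives
$$\sum_kx_k\min\{\pi_j,k\}\ge\sum_kb_k\min\{\pi_j,k\}.$$
Add these inequalities over $j$. Equality in the sum forces equality in each of them. The functions $\min\{\pi_j,\cdot\}$ span the test functions, so (8) follows.

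(b) Start with $a+b$ copies of $E_\pi$, and write the list $\pi+1,\dots,\pi'$ $b$ times in succession. Cut this sequence into consecutive pieces of lengths $k_l-\pi$, as in McNaughton's wrap-around rule [13]. No piece repeats an index. In the $l$-th vector, put a 2 in the positions of the $l$-th piece. The last assertion holds because $\ell$ is affine on $[\pi,\pi']$. $\square$

A path with equality in Lemma 5(a) is called *tight*.

**Theorem 4.** *For fixed $R$, with the dimension part of the input, deciding whether $d(p)\le\Delta$ is*

*(a) NP-hard for $R\ge2$, with numbers written in binary;*

*(b) strongly NP-hard for $R\ge4$;*

*(c) strongly NP-hard for $R\ge6$, even for concave masks.*

Part (a) uses the encoding of truth assignments by residues due to Stockmeyer and Meyer [14]. It passes through a chain of two-variable constraints. NP-hardness of integer programs with a path-like structure was proved by Briański et al. [15]; we give the particular chain we need in full. The problems 3-Partition and Exact Cover by 3-Sets, used in (b) and (c), are strongly NP-complete [16].

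**Proof.** **(a)** We reduce from 3-SAT, with distinct variables in each clause.

*Step 1: incongruences.* Assign the first primes to the variables, one to each. An integer $z$ encodes an assignment if its residue modulo each of these primes is 0 or 1. Forbid all other residues. For each clause, also forbid the residue, modulo the product of its primes, that falsifies it. By the Chinese remainder theorem, the formula is satisfiable if and only if the resulting system
$$z\not\equiv c_h\pmod{n_h},\qquad h=1,\dots,I, \tag{9}$$
is solvable. Here $0\le c_h<n_h$, $n_h\ge2$, and both $I$ and the $n_h$ are polynomially bounded. A solution can be taken in $[0,Q)$, where $Q=\prod_hn_h$.

*Step 2: a chain of inequalities.* Consider integers $z_0,y_1,z_1,\dots,y_I,z_I\in[0,Q]$ satisfying $z_I\le z_0$ and
$$(n_h-1)z_{h-1}-n_hy_h\le-c_h-1,\qquad n_hy_h-(n_h-1)z_h\le c_h+n_h-1 \tag{10}$$
for all $h$. Adding the two inequalities gives $(n_h-1)(z_{h-1}-z_h)\le n_h-2$, so $z_{h-1}\le z_h$. Hence all $z_h$ have one value $z$. Then (10) says that $n_hy_h-(n_h-1)z$, which is congruent to $z$ modulo $n_h$, lies in $[c_h+1,c_h+n_h-1]$. So $z$ solves (9).

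Conversely, if $z\in[0,Q)$ solves (9), such integers $y_h$ exist, and they satisfy $1\le y_h\le z+1\le Q$. Thus the two systems are solvable together.

Rename the variables, in the listed order, as $\xi_1,\dots,\xi_J$, where $J=2I+1$. The inequalities (10) become $A_i\xi_i-B_{i+1}\xi_{i+1}\le C_i$ for $1\le i<J$. The integers $A_i,B_{i+1}$ are positive and polynomially bounded, and $C_i\ge-Q$. Put $S_i=C_i+B_{i+1}Q\ge0$. The formula is satisfiable if and only if there are nonnegative integers $\xi_i,\eta_i$ with
$$\xi_i+\eta_i=Q\ \ (1\le i\le J),\qquad A_i\xi_i+B_{i+1}\eta_{i+1}\le S_i\ \ (1\le i<J),\qquad\eta_1+\xi_J\le Q. \tag{11}$$

*Step 3: the mask.* Put $B_1=A_J=1$ and $S_0=S_J=Q$. The positive nodes are
$$\lambda_0=1,\qquad\mu_i=\lambda_{i-1}+B_i+1,\qquad\lambda_i=\mu_i+A_i+1\qquad(1\le i\le J),$$
and $m=\lambda_J$. The target is
$$p=\sum_{i=0}^JS_iE_{\lambda_i}+Q\sum_{i=1}^JE_{\mu_i}.$$
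Permit only the types $E_k$ with $k=\lambda_i$ $(0\le i\le J)$ or $k\in\{\lambda_{i-1}+1,\lambda_i-1\}$ $(1\le i\le J)$. Give $E_k$ the weight $(2Q+1)\ell(k)$, increased by 1 if $k\in\{2,m-1\}$. Let $\Delta=(2Q+1)\Lambda+2Q$. This instance has polynomial binary length.

By Lemma 5(a), a path has weight at most $\Delta$ if and only if it is tight and $x_2+x_{m-1}\le2Q$. Given such a path, put
$$\eta_i=\frac{x_{\lambda_{i-1}+1}}{B_i+1},\qquad\xi_i=\frac{x_{\lambda_i-1}}{A_i+1}.$$
We apply (8) to three kinds of test functions.

- The function equal to 0 up to $\lambda_{i-1}$ and to 1 from $\mu_i$ on shows that $\eta_i$ is an integer.
- The hat at $\mu_i$ gives $\eta_i+\xi_i=Q$.
- For $1\le i<J$, the hat at $\lambda_i$ gives $A_i\xi_i+x_{\lambda_i}+B_{i+1}\eta_{i+1}=S_i$.

Since $x_2=2\eta_1$ and $x_{m-1}=2\xi_J$, all of (11) holds.

Conversely, take a solution of (11) and start from the sum defining $p$. For each $i$, use Lemma 5(b) twice:

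- replace $B_i\eta_iE_{\lambda_{i-1}}+\eta_iE_{\mu_i}$ by $(B_i+1)\eta_i$ steps of type $E_{\lambda_{i-1}+1}$;
- replace $\xi_iE_{\mu_i}+A_i\xi_iE_{\lambda_i}$ by $(A_i+1)\xi_i$ steps of type $E_{\lambda_i-1}$.

By (11), there are enough copies of each $E_{\lambda_i}$, and all copies of each $E_{\mu_i}$ are used up. The result is a tight path of permitted steps with $x_2+x_{m-1}\le2Q$.

**(b)** An instance of 3-Partition consists of integers $0<\sigma_1,\dots,\sigma_{3n}<S$ with sum $nS$, written in unary. It asks for a partition into $n$ triples of sum $S$.

Put $\lambda_j=3n+1+(j-1)(S+1)$ for $1\le j\le n$, and $m=\lambda_n+S$. The positive nodes are $1,\dots,3n$ and all $\lambda_j$ and $\lambda_j+S$. The target is
$$p=\sum_{i=1}^{3n}E_i+\sum_{j=1}^n\bigl(2E_{\lambda_j}+E_{\lambda_j+S}\bigr).$$
Permit only the types $E_i+E_{\lambda_j+\sigma_i}$, which have maximum norm 4. Give them the weights $\ell(i)+\ell(\lambda_j+\sigma_i)$, and let $\Delta=\Lambda$. All numbers are polynomially bounded, and a path has weight at most $\Delta$ if and only if it is tight.

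Consider a tight path. The hat at a node $i\le3n$ gives $x_i=1$. So exactly one step belongs to item $i$, and it assigns an index $j$ to this item. Apply (8) to the sum of the hats at $\lambda_j$ and $\lambda_j+S$. This shows that exactly three items are assigned to $j$. The hat at $\lambda_j+S$ shows that their numbers $\sigma_i$ sum to $S$.

Conversely, suppose that a partition is given. By Lemma 5(b), $2E_{\lambda_j}+E_{\lambda_j+S}$ is a sum of three vectors of types $E_{\lambda_j+\sigma_i}$, one for each item $i$ of the $j$-th triple. Each equals 2 in the first $\lambda_j>3n$ coordinates. Adding $E_i$ to the vector of item $i$ therefore gives a permitted step. These $3n$ steps form a tight path.

**(c)** Take an instance of Exact Cover by 3-Sets on $\{1,\dots,m\}$. Let $r=r_0\ge3$ and $\psi(x)=2mx-x^2$. For $k\in\{0,\dots,m\}^r$, put $\theta(k)=0$ if $k=0$, or if $k$ has exactly three nonzero entries and they form one of the given sets. Otherwise put $\theta(k)=1$. Define
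$$u(k)=\sum_l\psi(k_l)+\theta(k).$$
This symmetric function is the restriction of
$$x\mapsto\min_{k\in\{0,\dots,m\}^r}\Bigl\{\sum_l\psi(x_l)+\|x-k\|_2^2+\theta(k)\Bigr\}.$$
Each function in the minimum is affine in $x$, with slopes $2m-2k_l\ge0$. Let $\Delta=\sum_{k=1}^m\psi(k)$, and give every odd step the weight $\Delta+1$. The mask is concave, and its weights are polynomially bounded.

Take $p=E_1+\dots+E_m$, so that $n_k(0)=1$ for every $k$. A grouping of cost at most $\Delta$ must have $t=0$. The cost of a $0$-grouping is $\Delta$ plus the sum of $\theta$ over its tuples. By Theorem 1, $d(p)\le\Delta$ if and only if an exact cover exists. $\square$

## 8. Conclusions

Theorem 2 extends the two-weight formula of [3] to all $2m+1$ step types of radius 3 with concave weights, in every dimension. Theorem 3 removes the concavity assumption at the price of pseudo-polynomial running time.

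Unless $\mathrm P=\mathrm{NP}$, both restrictions are necessary. By Theorem 4(a), arbitrary weights admit no formula that can be evaluated in polynomial time, even at radius 2. By Theorem 4(b), Theorem 3 does not extend to radius 4.

For concave masks of radius 4 or 5, we do not determine whether the distance can be computed in time polynomial in the binary length of the input.
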